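# A square-root version of the 100% rule for MILPs with random objective function coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the 100% rule, an optimal solution to a mixed-integer linear program survives simultaneous changes to the objective function coefficients if the changes, measured as fractions of their own sensitivity intervals, sum to at most one. We show that the sum can be replaced by a multiple of the root of the sum of squares. The failure probability has a sub-Gaussian bound that depends neither on the program nor on the number of coefficients. We assume that the nominal coefficients are drawn from a quasi-concave density, and we cut each interval off where this density falls to half its nominal value. The changes are independent with mean zero, and are bounded by constants, by fixed fractions of the intervals, or by other concave functions. Probabilities are over both the nominal coefficients and the changes. In this model, $d$ coefficients can all move by a fraction of order $1/\sqrt d$ of their margins instead of $1/d$, and this order is optimal. For log-concave densities and constant scales we also prove converse results for the correspondingly truncated sensitivity region.

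## 1 Introduction

The usual evidence that an optimal solution is stable is a list of sensitivity intervals, each computed for one coefficient while all others are held fixed. Errors in the data, however, affect many coefficients at once. For *mixed-integer linear programming (MILP)*, Andersen, Boomsma, and Nielsen [2023] show how to compute the exact region of simultaneous changes to the objective function. For $d$ coefficients, their method solves up to $2^d$ problems with $d+1$ objectives each. In their lot sizing example, a region for two coefficients already takes about a hundred times as long as an interval. We therefore ask how much the intervals alone reveal about simultaneous changes.

We write the problem as

$$\max\{cx+hy \mid (x,y)\in\mathcal X\}. \tag{1}$$

Here $x\in\mathbb R^d$ collects the variables whose coefficients vary, and $y$ collects the rest. Both may have integer and continuous components. The set $\mathcal X$ is defined by rational linear inequalities, nonnegativity and integrality. For an optimal solution $(x^*,y^*)$, the *sensitivity region* is the closed convex set

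$$\Omega=\{\Delta\in\mathbb R^d \mid (x^*,y^*)\text{ remains optimal when } c \text{ is replaced by } c+\Delta\}.$$

It meets the $k$th coordinate axis in the *sensitivity interval* $[lb_k,ub_k]$. The 100% rule states that $\Delta\in\Omega$ whenever

$$H(\Delta)=\sum_{\Delta_k<0}\frac{\Delta_k}{lb_k}+\sum_{\Delta_k>0}\frac{\Delta_k}{ub_k}\le 1. \tag{2}$$

If all coefficients use the same fraction of their intervals, that fraction is only $1/d$. One would expect independent errors to cancel, but for some objective vectors they do not: the solution changes as soon as (2) fails, whatever the signs.

We prove that such objective vectors are rare in every MILP. Let $c$ be drawn from a quasi-concave density, for example a normal density or the uniform density on a convex set. Let the *margin* $t_k$ be $\min(-lb_k,ub_k)$, cut off where the density falls to half its value at $c$. Suppose that, given $c$, the changes $\Delta_k$ are independent with mean zero, and that $|\Delta_k|\le a_kt_k$ for constants $a_k>0$. Then

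$$\Pr(\Delta\notin\Omega)\le 6\exp\Big(-\frac{1}{10\sum_k a_k^2}\Big), \tag{3}$$

where the probability is over $c$ and $\Delta$. For instance, all coefficients may move by the fraction $1/(8\sqrt d)$ of their margins, with a failure probability below 1%. The bound involves neither the size of the MILP nor the number of facets of $\Omega$.

Theorem 1 contains (3) and covers other bounds on the changes. When these bounds are constants, it gives the optimal constant in the exponent. For log-concave densities, Theorems 2 and 3 give converses for the truncated region. The root of the sum of squares locates, up to a universal factor, the size at which normal errors leave that region. Against adversarial signs, the 100% rule underestimates its Euclidean stability radius by only a constant factor on average.

The proof of (3) does not examine individual facets. We fix the signs of the changes and move all objective vectors with the same optimal solution at once. By a degree argument, this map can push points out of the region only if its Jacobian determinant is far from one. For random signs, the determinant is close to one with high probability in every dimension.

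Section 2 reviews related work, and Section 3 sets up the model and reduces it to a question about convex bodies. Section 4 answers that question, and Section 5 derives the square-root rule. Section 6 contains the converse results, and Section 7 concludes.

## 2 Literature review

The 100% rule for linear programming is due to Bradley, Hax, and Magnanti [1977], and Andersen et al. [2023, Theorem 4] establish it for MILP. Fampa and Lee [2026] compare the set certified by the rule with the full region of right-hand sides of a basis. The tolerance approach of Wendell [1985] seeks the largest box of simultaneous changes, and Chakravarti and Wagelmans [1998] compute such stability radii for combinatorial problems. These guarantees are deterministic. Saltelli and Annoni [2010] criticize one-at-a-time analysis because it explores a vanishing part of a high-dimensional parameter space.

For a single linear inequality, a square-root rule follows from the inequality of Hoeffding [1963]. It underlies the robust counterparts of Ben-Tal and Nemirovski [2000]. Systems of inequalities are commonly handled by a union bound, see Nemirovski and Shapiro [2006]. For a sensitivity region with $N$ facets, this allows fractions of order $1/\sqrt{d\log N}$. As $N$ can be exponential in $d$, the order is in general no better than that of (2). Our result removes the dependence on $N$.

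Random objectives over arbitrary feasible sets are studied in smoothed analysis. Beier and Vöcking [2006] and Röglin and Vöcking [2007] bound the gap between the best and the second best solution. Gancarova and Todd [2012] bound the average loss from optimizing a perturbed objective. For convex bodies, Kannan, Lovász, and Simonovits [1997] bound the probability that a random step of fixed size leaves the body. These estimates use global quantities, whereas ours use the intervals observed at the given objective vector.

Our tools are classical. Integrating the Jacobian determinant of a perturbation of the identity is familiar from Milnor [1978] and, for Gaussian measures, from Üstünel and Zakai [2000]. We combine this device with the hypercontractive inequality of Bonami [1970]. Section 4.1 uses the averaging argument of Riesz's rising sun lemma. Section 6 applies Hardy's inequality along lines, a technique reviewed by Davies [1999]. We are not aware of an earlier dimension-free bound of the form (3), even for linear programming.

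## 3 Sensitivity regions for a random objective

Throughout, $c$ has a density $f$ that is *quasi-concave*, meaning that every set $\{f\ge\lambda\}$ is convex. This includes all log-concave densities. We assume that (1) has an optimal solution with probability one. The vector $h$ and the set $\mathcal X$ are fixed and otherwise arbitrary.

The convex hull of $\mathcal X$ is a polyhedron [Meyer, 1974]. Where it is finite, the optimal value is therefore a convex piecewise linear function of $c$ with finitely many pieces. We call its maximal full-dimensional domains of linearity *cells*. Almost surely, $c$ lies in the interior of a cell $C$. Then $x^*$ is the gradient of the optimal value, and $\Omega=C-c$.

**Definition 1.** The *truncated sensitivity region* and the *margins* are

$$\hat\Omega=\{\Delta\in\Omega\mid f(c+\Delta)\ge f(c)/2\},\qquad t_k=\sup\{t\mid \pm te_k\in\hat\Omega\},$$

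where $e_k$ is the $k$th unit vector.

If $c$ is uniform on a convex set, truncation only discards changes that leave this set. If the $c_k$ are independent and normal with standard deviations $s_k$ and standardized values $g_k$, then

$$t_k=\min\Big\{-lb_k,\ ub_k,\ s_k\Big(\sqrt{g_k^2+\ln 4}-|g_k|\Big)\Big\}.$$

The next example shows why both randomness and truncation are needed.

**Example 1.** Consider

$$\max\{cx-y\mid 1-y\le x_k\le 1+y\ \text{ for all } k,\ x\in\mathbb Z^d,\ y\in\{0,1\}\}.$$

For $\|c\|_1<1$, the optimal solution is $x^*=(1,\dots,1)$, $y^*=0$, and $\Omega=\{\Delta\mid\|c+\Delta\|_1\le1\}$. At $c=0$, every interval is $[-1,1]$ and $\Omega$ is exactly the set described by (2). If $a\sqrt d>1$, the changes $\Delta_k=\pm a/\sqrt d$ leave $\Omega$ for every choice of signs. Thus (3) cannot hold for every fixed $c$. A density concentrated near $0$ shows that it also fails for untruncated intervals. $\square$

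By a *convex body* we mean a nonempty, bounded, open convex set. The following lemma reduces our model to the uniform distribution on such a body.

**Lemma 1.** *Let $U$ be uniform on $(0,1)$ and independent of $c$, and let $Q$ be the interior of $C\cap\{f\ge Uf(c)\}$. Almost surely, the following statements hold.*

1. *$Q$ is a convex body and, given $C$ and $Uf(c)$, the vector $c$ is uniform on $Q$.*
2. *$\hat\Omega$ is bounded and has $0$ in its interior.*
3. *If $U\le1/2$, then $\operatorname{int}\hat\Omega\subseteq Q-c$.*
4. *If $f$ is log-concave and $U\ge1/4$, then $Q-c\subseteq2\hat\Omega$.*

*Proof.* The pair $(c,Uf(c))$ is uniform on the region below the graph of $f$. Given $C$ and $Uf(c)=\lambda$, the vector $c$ is therefore uniform on $C\cap\{f\ge\lambda\}$. This convex set almost surely has positive and finite volume. Hence it is bounded and its boundary has measure zero, which proves the first statement.

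The third statement follows from the definitions. Likewise, $U\ge1/2$ implies $Q-c\subseteq\hat\Omega$. The events $U\le1/2$ and $U\ge1/2$ have positive probability and are independent of $c$, so the second statement follows.

Finally, let $f$ be log-concave, $U\ge1/4$ and $w\in Q-c$. Then $w/2\in\Omega$ and $f(c+w/2)\ge\sqrt{f(c)f(c+w)}\ge f(c)/2$. $\square$

For a convex body $Q$ and $u\in Q$, define

$$\tau_k(u)=\sup\{t\mid u\pm te_k\in Q\},\qquad \gamma_u(w)=\inf\{\lambda>0\mid u+w/\lambda\in Q\}.$$

The gauge $\gamma_u$ is convex and positively homogeneous, and $u+w\in Q$ if and only if $\gamma_u(w)<1$. Let $\rho(u)$ be the Euclidean distance from $u$ to the boundary of $Q$. By convexity of $Q$, the functions $\tau_k$ and $\rho$ are positive and concave. Moreover,

$$\gamma_u(w)\le\sum_k\frac{|w_k|}{\tau_k(u)}, \tag{4}$$

which is the geometric form of the 100% rule.

**Lemma 2.** *A positive concave function $F$ on $Q$ is locally Lipschitz. Wherever it is differentiable, $|\partial_j\ln F|\le1/\tau_j$ for all $j$.*

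*Proof.* The first claim holds for every concave function on an open convex set. For $0<t<\tau_j(u)$, concavity gives $0<F(u\pm te_j)\le F(u)\pm t\,\partial_jF(u)$. Let $t$ tend to $\tau_j(u)$. $\square$

## 4 Random signs in a convex body

In this section $Q$ is a fixed convex body and $u$ is uniform on $Q$. Unless stated otherwise, $\xi_1,\dots,\xi_d$ are independent uniform random signs, independent of $u$. Given positive functions $\tilde\sigma_1,\dots,\tilde\sigma_d$ on $Q$, put

$$\tilde R(u)=\Big(\sum_k\frac{\tilde\sigma_k(u)^2}{\tau_k(u)^2}\Big)^{1/2},\qquad Z=\frac{\gamma_u\big(\xi_1\tilde\sigma_1(u),\dots,\xi_d\tilde\sigma_d(u)\big)}{\tilde R(u)}. \tag{5}$$

Inequality (4) gives $Z\le\sqrt d$. We show that $Z$ has a sub-Gaussian tail that is independent of $d$ and $Q$. We treat constant sizes $\tilde\sigma_k$ first, and then sizes that depend on $u$.

### 4.1 The case of constant sizes

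**Lemma 3.** *If the $\tilde\sigma_k$ are constants, then $\Pr(Z>v)\le e^{-v^2/2}$ for all $v>0$. The same holds if the $\xi_k$ are independent standard normal variables.*

*Proof.* Rescale the coordinates so that every $\tilde\sigma_k$ equals one. By (4) and the Cauchy–Schwarz inequality, $\rho\ge1/\tilde R$. Hence $Z\le\rho(u)\gamma_u(\xi)$.

Fix $\xi\ne0$ and a chord of $Q$ in direction $\xi$. Write its points as $u=b-s\xi$, $0<s<\ell$, where $b$ is its forward endpoint. Then $\gamma_u(\xi)=1/s$. The function $F(s)=\rho(b-s\xi)$ is concave and Lipschitz, and vanishes at both ends. Thus the set where $F(s)/s>v$ is either empty or an interval $(0,s_0)$ with $F(s_0)=vs_0$. In the latter case $F'$ has mean $v$ on $(0,s_0)$, and Jensen's inequality gives

$$s_0e^{v^2}\le\int_0^{s_0}e^{vF'(s)}\,ds\le\int_0^{\ell}e^{vF'(s)}\,ds.$$

On almost every chord, $F'=-\nabla\rho\cdot\xi$ almost everywhere. Integrating over the chords and then over $\xi$ yields

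$$e^{v^2}\Pr(Z>v)\le\mathbb E\,e^{-v\nabla\rho(u)\cdot\xi}\le e^{v^2/2}.$$

The last step uses $\|\nabla\rho\|_2\le1$ and $\mathbb Ee^{\lambda\xi_k}\le e^{\lambda^2/2}$. $\square$

### 4.2 The case of variable sizes

If the sizes depend on $u$, different points move in different directions, and the argument along chords no longer applies. We replace it by an identity for the Jacobian determinant.

We use the change of variables formula with the Brouwer degree, see Fonseca and Gangbo [1995, Chapter 5]. For a Lipschitz map $T:\mathbb R^d\to\mathbb R^d$, a convex body $Q$ and a bounded Borel function $G$, it states that

$$\int_QG(T(u))\det DT(u)\,du=\int_{\mathbb R^d}G(b)\deg(T,Q,b)\,db. \tag{6}$$

**Lemma 4.** *Let $w:\mathbb R^d\to\mathbb R^d$ be Lipschitz with compact support in $Q$. Put $J=\det(I+Dw)$ and $B=\{u\in Q\mid u+w(u)\notin Q\}$. For every $r\ge1$,*

$$\operatorname{vol}(B)\le\int_Q|J-1|^r\,du.$$

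*Proof.* The map $T(u)=u+w(u)$ is the identity on the boundary of $Q$. Its degree is therefore zero at every point outside the closure of $Q$. Taking for $G$ the indicator of $\mathbb R^d\setminus Q$ in (6) gives $\int_BJ\,du=0$. If $B$ has positive volume, then $1-J$ has mean one on $B$. By Jensen's inequality, $|J-1|^r$ has mean at least one on $B$. $\square$

The next lemma bounds the determinant. Its matrix may have a large operator norm, so we work with the principal minors.

**Lemma 5.** *Let $v^2\ge8$ and $r=1+v^2/8$. Let $M$ be a $d\times d$ matrix with $|M_{kj}|\le\alpha_k$ for all $k,j$, where $\sum_k\alpha_k^2\le v^{-2}$. Then $J=\det(I+\operatorname{diag}(\xi)M)$ satisfies*

$$\mathbb E|J-1|^r\le e^{-v^2/10}.$$

*Proof.* For $S\subseteq\{1,\dots,d\}$, let $M_S$ be the principal submatrix indexed by $S$, and let $\xi_S=\prod_{k\in S}\xi_k$. Then

$$J-1=\sum_{S\ne\emptyset}\xi_S\det M_S.$$

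For $|S|=s$, Hadamard's inequality gives $(\det M_S)^2\le s^s\prod_{k\in S}\alpha_k^2$. Consequently,

$$\sum_{|S|=s}(\det M_S)^2\le\frac{s^s}{s!}\Big(\sum_k\alpha_k^2\Big)^s\le e^{s-1}v^{-2s}.$$

The inequality of Bonami [1970], see also O'Donnell [2014, Chapter 9], states that for $r\ge2$ and real numbers $\beta_S$,

$$\Big(\mathbb E\Big|\sum_S\beta_S\xi_S\Big|^r\Big)^{2/r}\le\sum_S(r-1)^{|S|}\beta_S^2.$$

Since $(r-1)v^{-2}=1/8$, we obtain

$$\big(\mathbb E|J-1|^r\big)^{2/r}\le\sum_{s\ge1}\frac{e^{s-1}}{8^s}=\frac1{8-e}<\frac15.$$

Finally, $5^{-r/2}\le5^{-v^2/16}\le e^{-v^2/10}$, because $\ln5>1.6$. $\square$

Lemmas 2, 4 and 5 together give the main geometric result.

**Proposition 1.** *Let the $\tilde\sigma_k$ be positive concave functions on $Q$, and put $L=3$. If $\tilde\sigma_k=a_k\tau_k$ for constants $a_k>0$, put $L=1$ instead. For all $v\ge\sqrt8$,*

$$\Pr(Z>Lv)\le e^{-v^2/10}.$$

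*Proof.* Put $\psi_k=\tilde\sigma_k/\tilde R$. These functions are locally Lipschitz, and almost everywhere

$$\sum_k\frac{\psi_k^2}{\tau_k^2}=1,\qquad|\partial_j\ln\psi_k|\le\frac L{\tau_j}. \tag{7}$$

The first relation is the definition of $\tilde R$. For the second, note that $\partial_j\ln\tilde R$ is a weighted average of the numbers $\partial_j\ln(\tilde\sigma_k/\tau_k)$. By Lemma 2, it is at most $2/\tau_j$ in absolute value, while $|\partial_j\ln\tilde\sigma_k|\le1/\tau_j$. If $\tilde\sigma_k=a_k\tau_k$, then $\tilde R$ is constant and only the latter term remains.

The $\psi_k$ need not vanish near the boundary, so we introduce a cutoff. For $\eta>0$, let

$$\chi=\max\{0,\min\{1,\,2+\eta\ln\rho\}\}.$$

This function has compact support in $Q$ and equals one where $\rho\ge e^{-1/\eta}$. By Lemma 2, $|\partial_j\chi|\le\eta/\tau_j$ almost everywhere. For each sign vector $\xi$, define

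$$w_k=\frac{\xi_k\,\chi\,\psi_k}{(L+\eta)v}$$

on $Q$, and $w=0$ outside $Q$. The map $w$ is Lipschitz with compact support in $Q$.

Conjugation by $\operatorname{diag}(\tau_1,\dots,\tau_d)$ shows that $Dw$ is similar to $\operatorname{diag}(\xi)M$, where

$$M_{kj}=\frac{\tau_j}{\tau_k}\cdot\frac{\partial_j(\chi\psi_k)}{(L+\eta)v}.$$

The matrix $M$ does not depend on $\xi$. By (7), $|\partial_j(\chi\psi_k)|\le(L+\eta)\psi_k/\tau_j$. Hence $|M_{kj}|\le\alpha_k$ for $\alpha_k=\psi_k/(v\tau_k)$, and $\sum_k\alpha_k^2=v^{-2}$.

Apply Lemma 4 for each $\xi$ with $r=1+v^2/8$, and then Lemma 5 for almost every $u$. This gives

$$\Pr\big(u+w(u)\notin Q\big)\le\mathbb E\,|\det(I+Dw(u))-1|^r\le e^{-v^2/10}.$$

If $\rho(u)\ge e^{-1/\eta}$ and $Z>(L+\eta)v$, then $\gamma_u(w(u))>1$, so $u+w(u)\notin Q$. As $\eta$ decreases to zero, the events defined by these two conditions increase to the event $Z>Lv$. $\square$

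## 5 The square-root rule

We now return to the MILP and pass from random signs to general independent changes.

**Definition 2.** Sizes $\sigma_1,\dots,\sigma_d$ are *admissible* if $\sigma_k=\varphi_k(c,t_k)$ for fixed positive concave functions $\varphi_k$ on $\{f>0\}\times(0,\infty)$. For such sizes, put

$$R=\Big(\sum_k\frac{\sigma_k^2}{t_k^2}\Big)^{1/2}.$$

Constants are admissible, and so are fixed fractions $a_kt_k$ of the margins. If the coefficients are positive on $\{f>0\}$, fixed percentages $a_kc_k$ are admissible. Sums and minima of admissible sizes are admissible as well.

**Theorem 1.** *Let $c$ have a quasi-concave density and let the sizes $\sigma_k$ be admissible. Suppose that, given $c$, the changes $\Delta_1,\dots,\Delta_d$ are independent, have mean zero and satisfy $|\Delta_k|\le\sigma_k$. For every $z>0$,*

$$\Pr\Big(\frac{\Delta}{zR}\notin\Omega\Big)\le6e^{-\kappa z^2},$$

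*where the probability is over $c$ and $\Delta$, and*

$$\kappa=\begin{cases}1/2,&\text{if the }\sigma_k\text{ are constants},\\ 1/10,&\text{if }\sigma_k=a_kt_k\text{ for constants }a_k,\\ 1/90,&\text{otherwise.}\end{cases}$$

*Proof.* We may assume that $\kappa z^2>\ln6$, since the bound is otherwise trivial. Take $U$ and $Q$ as in Lemma 1 and a vector $\xi$ of random signs, with $U$, $\xi$ and $(c,\Delta)$ independent.

A positive concave function $\varphi$ on $(0,\infty)$ is nondecreasing, and $\varphi(t)/t$ is nonincreasing. It follows that $\tilde\sigma_k(u)=\varphi_k(u,\tau_k(u))$ is concave on $Q$. Define $\tilde R$ and $Z$ by (5) with $u=c$. If $U\le1/2$, then $\tau_k(c)\ge t_k$ by Lemma 1, and therefore

$$\tilde\sigma_k(c)\ge\sigma_k,\qquad\tilde R\le R. \tag{8}$$

Put $v_0=z-1/(2\kappa z)$. Our assumption gives $v_0>0.72z$, and hence $\kappa v_0^2>0.9$. For $\kappa=1/(10L^2)$, this implies $v_0>\sqrt8\,L$. Conditioning as in Lemma 1, and applying Lemma 3 or Proposition 1, we obtain in all three cases

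$$\Pr(Z>v)\le e^{-\kappa v^2}\qquad\text{for all }v\ge v_0.$$

Since $v^2\ge2zv-z^2$, it follows that

$$\mathbb E(Z-v_0)^+\le\int_{v_0}^\infty e^{\kappa z^2-2\kappa zv}\,dv=\frac{e^{1-\kappa z^2}}{2\kappa z}. \tag{9}$$

Let $W=\gamma_c(\Delta)/\tilde R$ if $U\le1/2$, and $W=0$ otherwise. Condition on $c$ and on a value $U\le1/2$. By (8), the $\Delta_k$ are independent variables of mean zero in $[-\tilde\sigma_k(c),\tilde\sigma_k(c)]$. A convex function on an interval lies below its chord. Thus, replacing $\Delta_k$ by $\xi_k\tilde\sigma_k(c)$, one coordinate at a time, cannot decrease the expectation of a convex function. Applying this to $(\gamma_c(\cdot)/\tilde R-v_0)^+$ gives

$$\mathbb E(W-v_0)^+\le\mathbb E(Z-v_0)^+.$$

By (9) and Markov's inequality, $\Pr(W\ge z)\le e^{1-\kappa z^2}$.

Finally, suppose that $\Delta/(zR)\notin\Omega$ and $U\le1/2$. Since $Q-c\subseteq\Omega$, we have $\gamma_c(\Delta)\ge zR\ge z\tilde R$, that is, $W\ge z$. As $U$ is independent of $(c,\Delta)$,

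$$\Pr\Big(\frac\Delta{zR}\notin\Omega\Big)\le2\Pr(W\ge z)\le2e\cdot e^{-\kappa z^2}\le6e^{-\kappa z^2}.\qquad\square$$

Taking $\sigma_k=a_kt_k$ and $z=1/R$ proves (3). Subject to the stated conditions, the distributions of the $\Delta_k$ may depend on $c$ in any way.

A systematic change can be added at the price given by (2). The resulting rule contains both the old sum and the new one.

**Corollary 1 (the square-root rule).** *Under the assumptions of Theorem 1, let $\mu\in\mathbb R^d$ be a further change, which may depend on $c$ and $\Delta$. The probability that*

$$H(\mu)+z\Big(\sum_k\frac{\sigma_k^2}{t_k^2}\Big)^{1/2}\le1 \tag{10}$$

*holds and yet $\mu+\Delta\notin\Omega$ is at most $6e^{-\kappa z^2}$.*

*Proof.* Put $\beta=zR$, and suppose that (10) holds and $\Delta/\beta\in\Omega$. For $0<s<1$, the vector $s\mu/(1-s\beta)$ satisfies (2) and so lies in $\Omega$. The vector $s(\mu+\Delta)$ is a convex combination of this vector and $\Delta/\beta$. Since $\Omega$ is closed and convex, $\mu+\Delta\in\Omega$. Now apply Theorem 1. $\square$

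Besides the density, the rule needs only the $d$ sensitivity intervals. Each of these can be obtained from at most two bi-objective problems [Andersen et al., 2023]. Applied to the dual of a linear program, the rule also certifies that shadow prices remain optimal under simultaneous changes to a random right-hand side.

Two examples show the limits of Theorem 1.

**Example 2.** Consider $\max\{cx\mid x_1=\dots=x_d\in\{0,1\}\}$, and put $S=\sum_kc_k$. Let $c$ be uniform on the set where $|S|\le1$ and $|c_k|\le M$ for $k<d$. Then $S$ is uniform on $[-1,1]$. With probability tending to one as $M\to\infty$, all margins equal $\min(|S|,1-|S|)$.

Let $\Delta_k=\sigma_k\xi_k$ with random signs, where the $\sigma_k$ are equal constants or equal fractions of the margins. If all margins equal $|S|$, then $\Delta/(zR)\notin\Omega$ exactly when $\operatorname{sgn}(S)\sum_k\xi_k<-z\sqrt d$. Letting first $M$ and then $d$ tend to infinity, the failure probability is in the limit at least $(1-\Phi(z))/2$, where $\Phi$ is the standard normal distribution function.

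Large values of $z$ show that $\kappa$ cannot exceed $1/2$. Small values show that fractions of larger order than $1/\sqrt d$ can fail with probability bounded away from zero. $\square$

**Example 3.** The sizes cannot depend on $c$ arbitrarily. In Example 1, let $c$ be uniform on $\{\|c\|_1\le1\}$. All margins equal $t=1-\|c\|_1$. Fix $a>0$ and an integer $s>1/a^2$. Change the $s$ coefficients of smallest absolute value by $\pm at/\sqrt s$, and leave the others unchanged. The root of the sum of squared fractions is $a$.

The vector $(|c_1|,\dots,|c_d|,t)$ is distributed as $d+1$ independent exponential variables divided by their sum. Hence the sum of the $s$ smallest $|c_k|$, divided by $t$, tends to zero in probability as $d\to\infty$. Since $a\sqrt s>1$, we have $\|c+\Delta\|_1>1$ with probability tending to one, however small $a$ is. $\square$

## 6 Converse results

Example 2 shows that the rule is tight for some MILP. We now show that, for constant scales, the margins determine the stability of the truncated region for every MILP, in the following probabilistic sense.

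In this section $f$ is log-concave and the $\sigma_k$ are positive constants. In the proofs we rescale the coordinates so that $\sigma_k=1$. We take $U$ independent of $(c,\Delta)$, and write $\mathcal E$ for the event $1/4\le U\le1/2$, which has probability $1/4$. By Lemma 1,

$$\operatorname{int}\hat\Omega\subseteq Q-c\subseteq2\hat\Omega\qquad\text{on }\mathcal E. \tag{11}$$

**Lemma 6.** *Let $1<p<\infty$ and $1/p+1/q=1$. If $F$ is Lipschitz on the closure of a convex body $Q$ and vanishes on its boundary, then*

$$\int_Q|F|^q\sum_k\tau_k^{-q}\,du\le p^q\int_Q\|\nabla F\|_q^q\,du.$$

*Proof.* Hardy's inequality [Hardy, Littlewood, and Pólya, 1952, Theorem 327] gives $\int_0^\ell|G(s)/s|^q\,ds\le p^q\int_0^\ell|G'(s)|^q\,ds$ for Lipschitz $G$ with $G(0)=0$. On a chord parallel to $e_k$, the function $\tau_k$ is the distance to the nearer endpoint. Apply Hardy's inequality on both halves of each such chord, integrate over the chords, and sum over $k$. $\square$

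### 6.1 The threshold for normal changes

**Theorem 2.** *Let $f$ be log-concave. Let the $\Delta_k$ be independent normal variables with mean zero and constant standard deviations $\sigma_k$, independent of $c$. Put $\theta=\sup\{s\mid s\Delta\in\hat\Omega\}$. For every $z>0$,*

$$\Pr(\theta R<1/z)\le4e^{-z^2/8}\qquad\text{and}\qquad\Pr(\theta R>z)\le\frac{29}{\sqrt z}.$$

*Proof.* Put $\tilde\theta=1/\gamma_c(\Delta)$ and $\tilde R=(\sum_k\tau_k(c)^{-2})^{1/2}$. By (11), on $\mathcal E$ we have

$$\tilde\theta\tilde R/2\le\theta R\le2\tilde\theta\tilde R.$$

Lemma 3 gives $\Pr(\tilde\theta\tilde R<2/z)\le e^{-z^2/8}$. Since $\mathcal E$ is independent of $\theta R$, the first bound follows.

For the second bound, condition as in Lemma 1, so that $c$ is uniform on $Q$. Let $A$ be the surface area of $Q$ divided by its volume. The facts from convex geometry used below can be found in Schneider [2014].

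We first bound $\tilde R$. By the coarea formula and monotonicity of the surface area of convex bodies, $\Pr(\rho<\delta)\le A\delta$. Lemma 6 with $p=2$ and $F=\min(\rho,\delta)$ therefore gives

$$\delta^2\,\mathbb E\big[\tilde R^2\mathbf 1_{\{\rho\ge\delta\}}\big]\le4A\delta.$$

For $a>0$, choosing $\delta=2/(aA)$ yields

$$\Pr(\tilde R>aA)\le A\delta+\frac4{\delta a^2A}=\frac4a. \tag{12}$$

We next bound $\tilde\theta$. For fixed $\Delta$, the function $G(s)=\operatorname{vol}(Q\cap(Q-s\Delta))/\operatorname{vol}(Q)$ is the probability that $\tilde\theta>s$. It is log-concave by the Brunn–Minkowski inequality, and $G(0)=1$. By Cauchy's projection formula, its right derivative at zero is $-\frac A2\mathbb E_\nu|\nu\cdot\Delta|$, where $\nu$ is the unit normal at a uniform boundary point. For $b>0$, log-concavity and Jensen's inequality give

$$G(b/A)\le\exp\Big(-\frac b2\,\mathbb E_\nu|\nu\cdot\Delta|\Big)\le\mathbb E_\nu\,e^{-b|\nu\cdot\Delta|/2}.$$

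For each $\nu$, the variable $\nu\cdot\Delta$ is standard normal. Averaging over $\Delta$, we find

$$\Pr(\tilde\theta>b/A)\le\frac4{b\sqrt{2\pi}}\le\frac{1.6}b. \tag{13}$$

With $a=\sqrt z$ and $b=\sqrt z/2$, inequalities (12) and (13) give $\Pr(\tilde\theta\tilde R>z/2)\le7.2/\sqrt z$. Dividing by $\Pr(\mathcal E)=1/4$ completes the proof. $\square$

Thus the boundary of $\hat\Omega$ is reached when the root of the sum of squares is of order one. At that point either the solution ceases to be optimal or the density falls below half its nominal value.

### 6.2 Adversarial signs

For $1<p\le\infty$ and $1/p+1/q=1$, define

$$\rho_p=\sup\big\{s\ \big|\ w\in\hat\Omega\text{ whenever }\|(w_k/\sigma_k)_k\|_p\le s\big\},\qquad r_p=\frac1{\|(\sigma_k/t_k)_k\|_q}.$$

Here $\rho_p$ is the weighted stability radius of $\hat\Omega$, and $p=\infty$ corresponds to the tolerance of Wendell [1985]. By Hölder's inequality, $r_p$ is the radius certified by the 100% rule applied to the margins, so $r_p\le\rho_p$. The ratio $\rho_p/r_p$ equals $d^{1-1/p}$ at the center of a cube with equal weights. On average it is much smaller.

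**Theorem 3.** *Let $f$ be log-concave and let the weights $\sigma_k$ be constants. Then*

$$\mathbb E\,\frac{\rho_p}{r_p}\le8p\quad\text{for }1<p<\infty,\qquad\text{and}\qquad\mathbb E\,\frac{\rho_\infty}{r_\infty}\le8e\ln d\quad\text{for }d\ge3.$$

*Proof.* Let $p<\infty$, and let $F(u)$ be the $\ell_p$-distance from $u$ to the boundary of $Q$. Then $\|\nabla F\|_q\le1$ almost everywhere. Put $X=F(c)(\sum_k\tau_k(c)^{-q})^{1/q}$. Lemmas 1 and 6 give $\mathbb EX^q\le p^q$, and hence $\mathbb EX\le p$.

On $\mathcal E$, relation (11) gives $\rho_p\le F(c)$ and $t_k\ge\tau_k(c)/2$, so that $\rho_p/r_p\le2X$. Since $\mathcal E$ is independent of $c$, we obtain $\frac14\mathbb E(\rho_p/r_p)\le2p$.

For the second claim, use $\rho_\infty\le\rho_p$ and $r_\infty\ge d^{-1/p}r_p$ with $p=\ln d$. $\square$

The logarithm is necessary. Consider $\max\{cx\mid x\in\{0,1\}^d\}$ with $c$ uniform on $[0,1]^d$ and equal weights. The margins are independent and uniform on $[0,1/2]$, and $\rho_\infty/r_\infty=\sum_k(\min_jt_j)/t_k$. The ratio of the smallest to the $k$th smallest margin has mean $1/k$, so the expectation is $1+1/2+\dots+1/d$.

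## 7 Conclusions

For an objective vector drawn from a quasi-concave density, the truncated one-at-a-time intervals certify much larger simultaneous changes than the 100% rule suggests. Independent changes with mean zero and admissible sizes add up in squares, however many facets the sensitivity region has. For log-concave densities and constant scales, the same intervals also estimate the threshold for normal changes and the stability radii of the truncated region.

The guarantees average over the objective vector. By Markov's inequality, a failure probability $\varepsilon$ in Theorem 1 gives a conditional failure probability of at most $\sqrt\varepsilon$ for all $c$ outside a set of probability $\sqrt\varepsilon$. Example 1 shows that exceptional vectors exist, so an exact answer for one given vector still requires more than the intervals.

Two questions remain open. For changes proportional to the margins, the best constant $\kappa$ lies between $1/10$ and $1/2$. For the right-hand side of a MILP, the sensitivity regions need not be convex, and our proofs do not apply.
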